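# Performance limits of recursive and non-recursive encoders with highly reliable a-priori information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory an encoder needs in order to exploit the a-priori information available at the decoder. We consider antipodal signaling on the AWGN channel and a-priori bits that are wrong with a known probability $p\to0$. The signal-to-noise ratio is a fixed multiple $\beta$ of the Shannon limit, and frames are much longer than $1/p$. Among all encoders with about $\theta\log_2(1/p)$ memory cells, the least normalized equivocation is shown to converge to the overflow rate of an M/D/1 queue with buffer size $\theta$. Non-recursive encoders have the same optimum with about $\theta/(\beta p)$ cells, which is exponentially more. Explicit time-invariant encoders attain the two optima: a BCH feedback polynomial when $\theta$ is an integer, and a feedforward polynomial built from quadratic residues. We also obtain their exact limiting bit error probability under bitwise MAP decoding, assuming $\theta\ne1$ in the feedforward case.

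## I. Introduction

A channel decoder often has a good guess of the information bits before it looks at the channel output. The guess may come from residual source redundancy or from a correlated sensor, and it enters a trellis decoder as a-priori information (API) [1]. Abrardo [2] showed that the benefit of API depends on the information weight of the error events, and hence on the encoder as well as on the code. He compared two convolutional encoders with three memory cells and found that the recursive one wins when the API is reliable.

This comparison suggests a question. When the API is very reliable, how many feedforward cells are needed to do the work of a given feedback register, and what is the best that either can do?

Convolutional encoders of growing or infinite memory are known to perform source and channel coding jointly [3], [4]. Feedback is known to make the output nearly uniform when the input is biased, which is useful in turbo code design [5], [6]. Converse bounds for finite-state systems with side information appear in [7], and exact bit error probabilities for very small convolutional codes in [8]. To our knowledge, none of these works determines the best performance for a given memory.

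Queues have also appeared in coding, in connection with channel feedback [9], with finite-memory packet coding [10], and with the "information debt" of streaming codes [11], [12]. The closest analysis to ours is [12], which gives the exact error probability of random linear codes over large fields on erasure channels. The queue found here arises for binary encoders on a Gaussian channel, and its arrivals are the errors of the API, which the encoder need not see. Our recursive encoder combines two classical ideas: syndrome source coding [13] and orthogonal tree codes [14].

Let $p\to0$ be the error probability of the API, let the signal-to-noise ratio be $\beta$ times the Shannon limit, and let the frames be much longer than $1/p$. Each wrong API bit brings about $\ln(1/p)$ nats of uncertainty, which we count as one unit of work. The channel removes work at rate $\beta$, and the encoder stores what is waiting. A register of $\nu$ cells can store $\theta\approx\nu/\log_2(1/p)$ units, but without feedback it stores only $\theta\approx\beta p\nu$ units. Let $V,V'$ be independent copies of the stationary buffer content. We prove the following.

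- Every encoder, even a nonlinear and time-varying one, loses at least the fraction $E(V+1-\theta)^+$ of the conditional source entropy. This bound is tight for both classes of encoders (Theorems 1 and 2).
- For two explicit encoders, the bit error probability divided by $p$ tends to $\Pr\{V+V'>\theta-1\}$. The recursive one requires $\theta$ to be an integer, and the non-recursive one requires $\theta\ne1$ (Theorem 3).

Section II derives the bound for all encoders. Section III presents the encoders that attain it, and Section IV evaluates their bit error probability. Section V finds the memory needed for a target error rate, and Section VI concludes.

## II. Equivocation bound evaluation

### A. System model

The message $\mathbf x$ consists of $k$ independent uniform bits. The decoder knows $\tilde{\mathbf x}=\mathbf x\oplus\epsilon$, where the $\epsilon_t$ are i.i.d., independent of $\mathbf x$, and equal to 1 with probability $p=1-\rho$. Then $\epsilon$ is also independent of $\tilde{\mathbf x}$. We call a position with $\epsilon_t=1$ a *flip*, and we set $L=\ln(\rho/(1-\rho))$.

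The rate $r$ is fixed, with $1/r$ an integer. An encoder with memory $\nu$ has a state $s_t\in\{0,1\}^\nu$, with $s_0$ fixed. At step $t$ it computes $s_t$ and $y_t\in\{\pm1\}^{1/r}$ from $(s_{t-1},x_t)$. The rule may be nonlinear, and it may depend on $t$ and even on $\tilde{\mathbf x}$. The encoder is *non-recursive* if $s_t=(x_{t-\nu+1},\dots,x_t)$. The received signal is

$$z_t=\mu y_t+\eta_t,\qquad \mu^2=2r\gamma_b,$$

where the noise is standard Gaussian and $\gamma_b$ is the signal-to-noise ratio per information bit.

Let $h$ be the binary entropy in nats. We study the bit error probability $P_b$ of the bitwise MAP decoder that knows $\rho$, and the normalized equivocation

$$\mathcal E=\frac{\mathsf H(\mathbf x\mid\tilde{\mathbf x},\mathbf z)}{k\,h(p)}.$$

All limits refer to the regime

$$p\to0,\qquad kp\to\infty,\qquad \gamma_b/h(p)\to\beta\in(0,\infty).\tag{1}$$

Thus $\gamma_b\sim\beta pL$. The channel capacity per information bit is asymptotic to $\gamma_b$, so $\beta=1$ is the Shannon limit. For a fixed $\theta\in(0,\infty)$ we consider two cases:

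- **(R)** the encoder is arbitrary and $\nu\ln2/L\to\theta$;
- **(N)** the encoder is non-recursive and $\nu\gamma_b/L\to\theta$, that is, $\nu\sim\theta/(\beta p)$.

### B. The finite buffer

Consider a buffer that drains at rate $\beta$ while it is not empty. At each arrival its content $v$ becomes $\min(v+1,\theta)$, and the amount $(v+1-\theta)^+$ overflows. Any gap longer than $\theta/\beta$ empties the buffer, which therefore forgets its initial condition.

For Poisson arrivals of unit rate, let $V$ be the stationary content and $F$ its distribution function. Balancing the crossings of a level $v\in(0,\theta)$ gives $\beta F'(v)=F(v)-F(v-1)$. The classical solution [15] is

$$F(v)=\frac{W(v)}{W(\theta)}\quad(0\le v\le\theta),\qquad W(v)=\sum_{j=0}^{\lfloor v\rfloor}\frac1{j!}\Big(\frac{j-v}{\beta}\Big)^{j}e^{(v-j)/\beta}.$$

The only atom of $V$ is at zero. With $V'$ an independent copy of $V$, define

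$$\Lambda=E(V+1-\theta)^+=1-\beta\Big(1-\frac1{W(\theta)}\Big),\qquad \Pi=\Pr\{V+V'>\theta-1\}.\tag{2}$$

The second expression for $\Lambda$ holds because all work is either drained or lost.

We need a second description of the overflow. Given points $\tau_1<\dots<\tau_N$, assign to each subset $C$ the value

$$f(C)=|C|-\beta\operatorname{diam}(C)-\theta,\qquad f(\emptyset)=-\theta.$$

A *cut* is a possibly empty family of nonempty subsets with disjoint convex hulls. Its value is the sum of their values. Let $\Phi$ be the largest value of a cut. Let $\Phi_{<l}$ and $\Phi_{>l}$ be the same quantity for the points before and after $\tau_l$, and put $B_l=\Phi_{<l}+\Phi_{>l}$.

Now feed the points to an empty buffer, and let $V_l$ be its content just before $\tau_l$. Define $V'_l$ in the same way with time reversed, and put $\Delta_l=V_l+V'_l+1-\theta$.

**Lemma 1.** *We have $\Phi=\sum_i(V_i+1-\theta)^+$, and $\Phi=B_l+\Delta_l^+$ for each $l$. A cut that uses $\tau_l$ has value at most $B_l+\Delta_l$. A cut that does not use $\tau_l$ has value at most $B_l+(\Delta_l-1)^+$.*

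*Proof.* Adding to a set a point of its hull raises its value by one. Optimal cuts therefore consist of runs of consecutive points. Put

$$U_l=\max_{i\le l}\big[\Phi_{<i}+(l-i)-\beta(\tau_l-\tau_i)\big]-\Phi_{<l}.$$

According to whether $\tau_l$ is used or not, we get $\Phi_{<l+1}=\Phi_{<l}+(U_l+1-\theta)^+$. In $U_{l+1}$, the term $i=l+1$ is zero, and the largest of the others is

$$\min(U_l+1,\theta)-\beta(\tau_{l+1}-\tau_l).\tag{3}$$

Since $U_1=0$, it follows that $U_l=V_l$, which proves the first formula.

Optimizing separately the two ends of the run through $\tau_l$ shows that the best cut using $\tau_l$ has value exactly $B_l+\Delta_l$. The best cut whose hulls avoid $\tau_l$ has value $B_l$. Any other cut gains one when $\tau_l$ is added, so its value is at most $B_l+\Delta_l-1$. ∎

Let $\Phi_T$ be the value of $\Phi$ for a unit Poisson process on $[0,T]$. Poisson arrivals see the stationary content, so Lemma 1 gives

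$$E\Phi_T/T\to\Lambda\qquad(T\to\infty).\tag{4}$$

### C. A bound for all encoders

Throughout, we condition on $\tilde{\mathbf x}$. A *window* consists of $K$ consecutive steps, where $Kp\to T$ and $T>\theta/\beta$ is fixed. Its flips occur at $t_1<\dots<t_N$. The points $\tau_l=pt_l$, measured from the start of the window, converge in law to a unit Poisson process on $[0,T]$. We apply $f$ and $\Phi$ to flips through these rescaled points.

Within a window, $\epsilon$ denotes its flip pattern. We write $\pi$ for the posterior law of this pattern given the channel outputs of the window and the states at its two ends. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $p\to0$, with $T$ fixed.

In case (R) put $\Phi^\circ=\Phi$. In case (N) let $\Phi^\circ$ be the value of $\Phi$ after deleting the flips in the last $\nu$ steps, which the final state reveals.

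**Lemma 2.** *In both cases, uniformly over encoders and initial states,*

$$\pi(\epsilon)\le\exp\{-L\Phi^\circ+o_P(L)\}.$$

*Proof.* Divide the window into a fixed number of nearly equal cells, each of length at most $\delta/p$. In case (N), divide only the first $K-\nu$ steps. Except with probability $O(\delta)$, no cell contains two flips. We work on this event.

Choose an optimal cut for the rescaled left endpoints of the occupied cells. Suppose it has $R$ runs, which together contain $N_0$ points. Let $\mathcal G$ specify the occupied cells and the exact positions of all flips outside the cut. Given $\mathcal G$, the pattern $\epsilon$ is uniform over $\exp\{N_0L+O(1)\}$ possibilities.

To each run associate the interval from the start of its first cell to the end of its last cell. In case (N), extend it to the right by $\nu$ steps. Let $\mathcal I$ be the union of these intervals, and let $Z$ consist of the channel outputs and the final state.

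We define a reference law $Q(Z\mid\mathcal G)$ that has pure noise on $\mathcal I$.

- In case (N), $\mathcal G$ determines the final state and the signal outside $\mathcal I$, and $Q$ uses them.
- In case (R), these are determined by $\mathcal G$ and the states at the right ends of the $R$ intervals. The law $Q$ draws these $R$ states uniformly.

Keeping only the correct draw in case (R), we obtain

$$\ln\frac{P(Z\mid\epsilon)}{Q(Z\mid\mathcal G)}\le \mathbf 1_{\rm (R)}R\nu\ln2+\gamma_b|\mathcal I|+\mu\sum_{t\in\mathcal I}y_t\cdot\eta_t.$$

The last term is $O_P(\sqrt L)$. In both cases the first two terms add up to at most $L(N_0-\Phi^\circ+O(N\delta))+o(L)$.

Since $\pi$ sums to one for each $Z$,

$$E\left[\frac{\pi(\epsilon)\,Q(Z\mid\mathcal G)}{P(\epsilon\mid\mathcal G)\,P(Z\mid\epsilon)}\;\middle|\;\mathcal G\right]\le1.$$

Markov's inequality now gives $\ln\pi(\epsilon)\le-L(\Phi^\circ-O(N\delta))+o_P(L)$. As $N=O_P(1)$ and $\delta$ is arbitrary, the lemma follows. ∎

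Split the frame into windows and a remainder shorter than $K$. Given $\mathbf z$ and all boundary states, the patterns of the windows are independent, with laws $\pi$. A boundary state has entropy at most $\nu\ln2$ in case (R) and at most $\nu h(p)$ in case (N). Both are $O(L)$, with a constant independent of $T$. Hence

$$\mathcal E=\frac1T\cdot\frac{\overline{E[-\ln\pi(\epsilon)]}}{L}+O(1/T)+o(1),\tag{5}$$

where the bar denotes the average over windows.

**Theorem 1.** *In regime (1), every sequence of encoders satisfying (R) or (N) has*

$$\liminf\mathcal E\ge\Lambda,\qquad\liminf P_b/p\ge\Lambda.$$

*Proof.* Deleting a point lowers $\Phi$ by at most one. By Lemma 2 and Fatou's lemma, $\liminf E[-\ln\pi(\epsilon)]/L\ge E\Phi_T-\theta/\beta$, uniformly over windows. Insert this in (5), let $T\to\infty$, and use (4).

Fano's inequality gives $h(P_b)\ge\mathcal E\,h(p)$. The second claim follows because $h(cp)/h(p)\to c$ for each $c>0$. ∎

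The theorem also covers smaller memories, since unused cells can be added.

## III. Coded communication schemes

The encoders of this section are linear and do not use $\tilde{\mathbf x}$. They produce one bit $c_t$ per step and repeat it $1/r$ times. Adding the repeated outputs reduces the analysis to $r=1$ and $\mu^2=2\gamma_b$. By linearity the receiver can remove the response to $\tilde{\mathbf x}$, so we may regard $\epsilon$ as the encoder input.

An *error event* is a nonzero input $u$ whose path starts and ends in the zero state and avoids it in between. We denote its time span by $I(u)$, its information weight by $w$, and its antipodal output by $\sigma_t=(-1)^{c_t(u)}$. We consider only events contained in a window.

### A. Recursive encoders

Let $\theta$ be a positive integer. Put $m=\lceil\log_2(L/p)\rceil$ and $q=2^m$, and let $\xi$ be a primitive element of $\mathbb F_q$. Let $H(D)$ be the product of the minimal polynomials of $\xi,\xi^3,\dots,\xi^{2\theta-1}$. The *BCH encoder* is

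$$c(D)=x(D)/H(D).$$

For small $p$ its memory is $\nu=\theta m$, so (R) holds, and a window is shorter than $q-1$. An error event is a multiple of $H(D)$. It is therefore a word of the BCH code, whose minimum distance is at least $2\theta+1$.

Between successive ones of the input, the output follows a *free response*, that is, a solution of the homogeneous recursion. These solutions have the form $\operatorname{Tr}\big(\sum_{j=1}^{\theta}a_j\xi^{-(2j-1)t}\big)$.

For a polynomial $A$ of odd degree $d$ and any multiplicative character $\chi$, Weil's bound [16] states that $\big|\sum_{v\ne0}\chi(v)(-1)^{\operatorname{Tr}A(v)}\big|\le d\sqrt q$. The indicator of an interval has Fourier coefficients of total modulus $O(\ln q)$. Thus a nonzero free response, in antipodal form, sums to $O(\sqrt q\ln q)$ over any interval of length less than $q$.

### B. Non-recursive encoders

Let $\theta>0$, and let $q$ be a prime with $qp\to\theta/\beta$. The *quadratic residue (QR) encoder* is

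$$c(D)=x(D)\sum_{j=0}^{q-2}g_jD^j,$$

where $g_j=1$ exactly when $j+1$ is a square modulo $q$. With $\nu=q-2$, condition (N) holds.

The span of an event splits into at most $2w$ intervals. On each of them, $\sigma_t$ is, up to a fixed sign, a nonempty product of at most $w$ distinct shifts of the Legendre symbol. Such a product sums to $O(w\sqrt q\ln q)$ over any interval of length at most $q$, with an absolute constant [17].

### C. Random selection of encoders

To cover non-integer $\theta$ in case (R), we use the time-varying encoder

$$s_t=s_{t-1}\oplus x_t\mathbf h_t,\qquad c_t=\mathbf g_t\cdot s_t,$$

where all $\mathbf h_t,\mathbf g_t$ are independent and uniform in $\mathbb F_2^\nu$. A given nonzero input ends in the zero state with probability $2^{-\nu}$.

The number of states and of subintervals of a window is polynomial in $1/p$. By Hoeffding's inequality, with probability tending to one, $|\sum_t(-1)^{\mathbf g_t\cdot s}|\le p^{-2/3}$ for all $s\ne0$ and all subintervals. For this scheme, probabilities below include the choice of the encoder.

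### D. Equivocation of the three schemes

In all three schemes, $|\sum_{t\in I(u)}\sigma_t|=O(w^2p^{-2/3})$. The sum is also at most $K$, and the geometric mean of these two bounds is $O(wp^{-5/6})$. Since $\mu^2=O(pL)$, for small $p$ every event satisfies

$$\mu^2\Big|\sum_{t\in I(u)}\sigma_t\Big|\le w.\tag{6}$$

Put $\omega(u)=\pi(\epsilon\oplus u)/\pi(\epsilon)$. For a set $C$ of flips, let $\Omega_C$ be the sum of $\omega(u)$ over the events whose support meets the flips exactly in $C$. These are the events that *cancel* $C$.

**Lemma 3.** *For each scheme, simultaneously for all sets $C$ of flips,*

$$\Omega_C\le\exp\{Lf(C)+o_P(L)\}.$$

*For the BCH encoder with $\theta=1$, we also have $\Omega_C=o_P(1)$ when $|C|=1$.*

*Proof.* Since $N=O_P(1)$, we may condition on a pattern $\epsilon$ with boundedly many flips and fix $C$. Write the support of $u$ as the disjoint union $C\cup M$, and let $j=|M|$. Multiply each output by the transmitted sign, so that $z_t=\mu+\eta_t$. Then

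$$\omega(u)=e^{L(|C|-j)}\exp\Big\{\mu\sum_{t\in I(u)}z_t(\sigma_t-1)\Big\}.$$

Let $\mathcal A$ be the event that $|\mu\sum_{t\in I}\eta_t|\le L^{2/3}$ for all subintervals $I$. As $\mu^2K=O(L)$, Kolmogorov's inequality gives $\Pr(\mathcal A)\to1$. Bound $\exp\{-\mu\sum z_t\}$ using $\mathcal A$, average the remaining factor over the noise, and apply (6). The result is

$$E[\omega(u)\mathbf 1_{\mathcal A}]\le e^{-(L-1)j}\exp\big\{(L+1)|C|-\gamma_b|I(u)|+L^{2/3}\big\}.\tag{7}$$

We sum (7) over $M$ and then apply Markov's inequality. In each scheme the span contains $C$, which supplies the term $-\beta\operatorname{diam}(C)$ of $f(C)$. It remains to obtain the term $-\theta$. Note that $\sum_j\binom Kje^{-(L-1)j}=O(1)$.

*QR encoder.* The span extends $\nu$ steps beyond the last one of $u$, and $\gamma_b\nu\sim\theta L$.

*Random encoder.* Each $M$ gives an event with probability at most $2^{-\nu}=e^{-\theta L+o(L)}$.

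*BCH encoder.* For $j\ge\theta$, at most $\binom K{j-\theta}$ sets of size $j$ complete a given set to a codeword. Indeed, two such sets with the same first $j-\theta$ elements differ in at most $2\theta$ places, so they coincide. Consequently the terms with $j\ge\theta$ contribute the factor

$$\sum_{j\ge\theta}\binom K{j-\theta}e^{-(L-1)j}=O(e^{-\theta L}).$$

A nonzero codeword with $j<\theta$ must have $|C|>\theta$. Apply the same count with $C$ and $M$ exchanged, and average over $\epsilon$. The probability that any such codeword exists is at most

$$\sum_{j<\theta}\binom Kj\sum_{i\ge\theta}\binom K{i-\theta}p^{i}=O(K^{\theta-1}p^\theta)=O(p).\tag{8}$$

This proves the first claim.

For the second claim, let $\theta=|C|=1$, so that $j\ge2$. Put $K_0=\lceil KL^{-1/4}\rceil$. By (7), the events with span at least $K_0$ contribute $O(\exp\{L^{2/3}-\gamma_bK_0\})=o(1)$ in mean on $\mathcal A$. For the other events, $M$ lies among $2K_0$ positions and the likelihood ratio has mean one. Their mean contribution is at most $\sum_{j\ge2}\binom{2K_0}{j-1}e^{-L(j-1)}=o(1)$. ∎

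Every pattern compatible with the boundary states differs from $\epsilon$ by a unique collection of events with disjoint spans. Its posterior probability is $\pi(\epsilon)$ times the product of their weights $\omega$. The nonempty cancelled sets form a cut. The events that cancel nothing contribute, in total, a factor of at most $e^{\Omega_\emptyset}=1+o_P(1)$. Lemma 3 therefore gives, for every cut $\mathcal C$,

$$\pi\{\text{patterns with cut }\mathcal C\}\le\pi(\epsilon)\exp\{L\cdot\operatorname{value}(\mathcal C)+o_P(L)\}.\tag{9}$$

**Theorem 2.** *In regime (1), $\mathcal E\to\Lambda$ for the BCH encoder when $\theta$ is a positive integer, and for the QR encoder when $\theta>0$. For every $\theta>0$, the same holds for some time-varying linear encoders satisfying (R). Hence $\Lambda$ is the least limiting equivocation in each of the cases (R) and (N).*

*Proof.* Summing (9) over the $O_P(1)$ cuts gives $-\ln\pi(\epsilon)\le L\Phi+o_P(L)$.

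To pass to expectations, let $P(\epsilon)$ be the prior probability of the pattern, so that $-\ln P(\epsilon)=NL+O(1)$. Since $E[P(\epsilon)/\pi(\epsilon)]\le1$, we have $\Pr\{\pi(\epsilon)\le e^{-v}P(\epsilon)\}\le e^{-v}$. Thus $-\ln\pi(\epsilon)/L$ is uniformly integrable, and $\limsup E[-\ln\pi(\epsilon)]/L\le E\Phi_T$.

Equations (4) and (5) give $\limsup\mathcal E\le\Lambda$. For the random scheme, choose an encoder that is no worse than the average. Theorem 1 gives the reverse inequality. ∎

## IV. Bit error probability evaluation

To evaluate $P_b$ we must do without the revealed boundary states. We show that the receiver recovers the state wherever flips are absent for long enough. Let $S=\lceil100\,\theta/(\beta p)\rceil$, and call $(a-S,a+S]$ the *stretch* centered at $a$.

**Lemma 4.** *For the BCH and QR encoders, on the event that the stretch centered at $a$ contains no flip, the posterior probability of the true state $s_a$ given $(\tilde{\mathbf x},\mathbf z)$ is $1-o_P(1)$.*

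*Proof.* We construct a detector that either names a state or abstains. It names a wrong state with probability $o(1)$, so the posterior probability of the named state is $1-o_P(1)$. On a stretch without flips it names the true state, except with probability $o(1)$. These two properties imply the lemma.

*QR encoder.* Name the zero state if $\sum_{a-\nu<t\le a+\nu}z_t\ge\frac32\mu\nu$. The noise in this sum is $o_P(\mu\nu)$, because $\mu^2\nu\to\infty$. Without flips in the stretch, the signal part is $2\mu\nu$. If $s_a\ne0$, there is a flip in $(a-\nu,a]$. The signal over the $\nu$ steps starting at that flip sums to $o_P(\mu\nu)$, by Section III-B. The whole sum is then at most $\mu\nu(1+o_P(1))$.

*BCH encoder.* Let $y^s$ be the antipodal free response that passes through state $s$ at time $a$. Name a state $s$ whose score $\sum_tz_ty^s_t$ over the stretch is at least $\frac32\mu S$, if there is one. Since $\mu^2S\sim200\,\theta L$, a union bound shows that all $2^\nu$ noise terms have modulus at most $\mu S/4$, with probability tending to one. Without flips, the true state then scores at least $\frac74\mu S$.

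In general, the signal in the stretch consists of $O_P(1)$ pieces of free responses. Two of these responses coincide only if the flips between them form a codeword, which has probability $O(p)$ by (8). Otherwise, for $s\ne s_a$, at most one piece follows $y^s$. That piece does not contain $a$, so its length is at most $S$. Every other piece has correlation $o(S)$ with $y^s$, by Section III-A. Hence all wrong states score at most $(\frac54+o_P(1))\mu S$. ∎

**Theorem 3.** *In regime (1), for the BCH encoder with any positive integer $\theta$, and for the QR encoder with any positive $\theta\ne1$,*

$$P_b/p\to\Pi=\Pr\{V+V'>\theta-1\}.$$

*Proof.* Let $\pi_t^*=\Pr\{\epsilon_t=1\mid\tilde{\mathbf x},\mathbf z\}$ and $\phi(v)=\min\{1,(1-v)/v\}$. The error probability of bit $t$ is

$$E\min(\pi^*_t,1-\pi^*_t)=E[\epsilon_t\,\phi(\pi^*_t)].\tag{10}$$

It therefore suffices to study $\pi_t^*$ at the flips.

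*Reduction to a window.* Take a block of $\lfloor1/p\rfloor$ steps, with $J$ consecutive disjoint stretches on each side. Since $kp\to\infty$, all but a vanishing fraction of the blocks leave room for them. The limiting probability that each side has a stretch without flips tends to one as $J\to\infty$.

On this event, consider the window between the centers of two such stretches. There are only $J^2$ possible windows, so the preceding lemmas hold for all of them simultaneously. By Lemma 4, $\pi_t^*$ differs by $o_P(1)$ from the corresponding marginal of the window posterior $\pi$.

In this window $\Phi^\circ=\Phi$. Moreover, the buffer is empty at both centers, in either direction of time, whatever happens outside. Thus $V_l$ and $V_l'$ are the same as for a doubly infinite sequence of flips.

*The posterior at a flip.* A pattern has a zero at $t_l$ exactly when its cut uses $\tau_l$. Combining (9) with Lemmas 1 and 2, we get

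$$\pi\{\text{bit }t_l\text{ is }0\}\le\exp\{-L(-\Delta_l)^++o_P(L)\},$$

$$\pi\{\text{bit }t_l\text{ is }1\}\le\exp\{-L\min(\Delta_l^+,1)+o_P(L)\}.$$

For any fixed $\delta>0$, it follows that $\phi(\pi^*_{t_l})=1-o_P(1)$ when $\Delta_l\ge\delta$, and that $\phi(\pi^*_{t_l})=o_P(1)$ when $\Delta_l\le-\delta$. The quantity $\Delta_l$ is continuous in the positions of the points. If $\theta\ne1$, the value $\Delta_l=0$ has probability zero in the Poisson limit.

*The BCH encoder with $\theta=1$.* Here $\Delta_l>0$ if a neighboring point is closer than $1/\beta$, and $\Delta_l=0$ otherwise. Suppose that no neighbor lies within $(1+\delta)/\beta$. By (3), a cut that places $\tau_l$ in a set of two or more points has value at most $\Phi-\delta$. Such cuts have posterior probability $o_P(1)$.

The remaining patterns with a zero at $t_l$ contain an event that cancels $t_l$ alone. Deleting that event leaves an admissible pattern, so their total posterior probability is at most $\Omega_{\{t_l\}}$. This is $o_P(1)$ by Lemma 3. Hence $\phi(\pi^*_{t_l})=o_P(1)$.

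*Averaging.* Let $\delta\to0$ and $J\to\infty$. In all cases, the sum of $\epsilon_t\phi(\pi_t^*)$ over the block converges in law to the number of points with $\Delta_l>0$ that a Poisson process on the line places in a unit interval. The sum is at most the number of flips in the block, so its mean also converges. Seen from a Poisson point, the past and the future are independent Poisson processes. Therefore $(V_l,V'_l)$ has the law of $(V,V')$, and the limiting mean is $\Pi$. Equation (10) completes the proof. ∎

## V. Case study: memory needed for a target error rate

The simplest case is $\theta=1$, where the BCH encoder is a shift register with a primitive feedback polynomial. Theorems 2 and 3 give

$$\mathcal E\to1-\beta\big(1-e^{-1/\beta}\big),\qquad P_b/p\to1-e^{-2/\beta}.$$

The second expression is the collision probability of pure ALOHA. In the limit, a wrong API bit is corrected exactly when no other one lies within $1/(\beta p)$ positions.

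Suppose now that $\beta>1$ and that the decoder must reduce the error rate of the API by a factor $\kappa$, so that $P_b\le\kappa p$. Let $\zeta$ be the positive root of $e^\zeta-1=\beta\zeta$, and put

$$\nu_{\rm R}=\frac{\ln(1/\kappa)}{\zeta}\,\log_2\frac1p,\qquad \nu_{\rm N}=\frac{\ln(1/\kappa)}{\zeta}\cdot\frac1{\beta p}.$$

**Corollary.** *Fix $\beta>1$ and $\delta\in(0,1)$. For every sufficiently small fixed $\kappa>0$, the following hold in regime (1).*

1. *Encoders with memory at most $(1-\delta)\nu_{\rm R}$, and non-recursive encoders with memory at most $(1-\delta)\nu_{\rm N}$, have $\liminf P_b/p>\kappa$.*
2. *There are BCH encoders with memory at most $(1+\delta)\nu_{\rm R}$, and QR encoders with memory at most $(1+\delta)\nu_{\rm N}$, that have $\lim P_b/p<\kappa$.*

*Proof.* The function $\psi(v)=1-(1-1/\beta)W(v)$ is the tail of the stationary content of an unlimited buffer. It equals $\Pr\{\sup_t(N_t-\beta t)>v\}$, where $N_t$ is a unit Poisson process [15]. Following the classical Lundberg argument, stop the martingale $e^{\zeta(N_t-\beta t)}$ at the first passage above $v$. The overshoot is at most one, so

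$$e^{-\zeta(v+1)}\le\psi(v)\le e^{-\zeta v}.$$

By (2), $\Lambda=(\beta-1)\psi(\theta)/(1-\psi(\theta))$. Also $\Pr\{V>v\}\le\psi(v)$, so $V$ is stochastically smaller than an exponential variable of rate $\zeta$. For $\theta\ge1$ we obtain

$$\Lambda\ge(\beta-1)e^{-\zeta(\theta+1)},\qquad\Pi\le\big(1+\zeta(\theta-1)\big)e^{-\zeta(\theta-1)}.$$

Apply Theorem 1 with $\theta=(1-\delta)\zeta^{-1}\ln(1/\kappa)$, and Theorem 3 with $\theta=\lceil(1+\delta/2)\zeta^{-1}\ln(1/\kappa)\rceil$. ∎

The two explicit encoders meet the design rule of [2], which asks for a large weighted sum of output weight and information weight, in opposite ways. Every event of the BCH encoder has information weight at least $2\theta+1$, and this costs only $\theta m$ cells. The QR encoder has events of information weight one. It must protect them by output weight, which is expensive when the energy per step is of order $p\ln(1/p)$.

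## VI. Conclusions

For API with error probability $p\to0$, long frames, and a signal-to-noise ratio proportional to the Shannon limit, we have determined the least equivocation allowed by a given encoder memory. It is the overflow rate of a finite M/D/1 buffer. Recursive and non-recursive encoders obey the same law, with one recursive cell doing the work of about $\ln2/\gamma_b$ feedforward cells. Explicit time-invariant encoders attain the optimum, for integer $\theta$ in the recursive case.

The results are asymptotic, and we have not estimated the speed of convergence. For non-integer $\theta$, our optimal recursive encoders are time-varying. Where Theorem 3 applies, the least limiting value of $P_b/p$ over all encoders of the class lies between $\Lambda$ and $\Pi$. For $\beta>1$ this determines the required memory to first order in $\ln(1/\kappa)$, but the exact value remains open.
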